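# The Price of Non-negativity on Stiefel Manifolds: The Relaxation Gap of Graph Clustering up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Zohrizadeh, Kheirandishfard, Kamangar and Madani use convex relaxations of orthogonality constraints to minimize a graph Laplacian form over non-negative matrices with $m$ orthonormal columns. We determine how far this approach can be improved. For the best convex relaxation that treats orthogonality separately from non-negativity, as theirs do, the worst-case multiplicative gap over weighted graphs of arbitrary size is

$$\frac{\ln m}{2}+a\Big(\frac{\ln m}{2}\Big)^{1/3}-\frac{\ln\ln m}{4}+O(1),$$

where $-a=-2.338\ldots$ is the first zero of the Airy function. The same quantity is the optimal worst-case factor by which the objective grows when an arbitrary point of the Stiefel manifold is replaced by a feasible one. The lower bound comes from discretized Gaussian graphs, and a randomized construction matches it.

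## 1 Introduction

Let $\boldsymbol L$ be the Laplacian of a weighted graph on $n$ vertices. We study the clustering problem

$$\underset{\boldsymbol P\in\mathbb R^{n\times m}}{\text{minimize}}\quad\langle\boldsymbol L,\boldsymbol P\boldsymbol P^\top\rangle\tag{1a}$$
$$\text{subject to}\quad\boldsymbol P^\top\boldsymbol P=\boldsymbol I_m,\tag{1b}$$
$$\boldsymbol P\ge0.\tag{1c}$$

Non-negative orthogonal columns have disjoint supports, so a feasible point specifies $m$ clusters. This formulation appears in [Han *et al.*, 2017] and is equivalent to the Dirichlet partition problem of [Osting *et al.*, 2014].

It is also one of the two applications in [Zohrizadeh *et al.*, 2019]. That paper convexifies (1b), imposes the side constraints on the resulting set, and adds a penalty to move from a point of the Stiefel manifold to a feasible one. Its aim is near-global optimality, but its theorems do not bound the distance from the optimal value. This leaves two questions. How accurate can a relaxation of this kind be? How much must the objective increase when feasibility is recovered?

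The closest earlier work concerns higher-order Cheeger inequalities. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $\boldsymbol L$. For normalized Laplacians, [Lee *et al.*, 2014] settles a conjecture of [Miclo, 2008] by finding $m$ disjointly supported functions with Rayleigh quotients $O(m^6)\lambda_m$. It also uses noisy hypercubes to show that a dependence on $m$ is necessary. That paper and [Louis *et al.*, 2012] find $\Omega(m)$ disjoint sets of conductance $O(\sqrt{\lambda_m\log m})$, and the recent paper [Li, 2026] obtains this order with exactly $m$ sets. These results hold up to constant factors and compare with $\lambda_m$. The relevant benchmark for (1a)–(1c) is $\lambda_1+\dots+\lambda_m$, which can be $m$ times smaller than $m\lambda_m$.

### 1.1 Contributions

We show that both questions have the same worst-case answer. Up to an absolute additive constant, it is $\gamma(m)$, where

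$$\gamma(x)\triangleq\frac{\ln x}{2}+a\Big(\frac{\ln x}{2}\Big)^{1/3}-\frac{\ln\ln x}{4},\qquad x\ge3.\tag{2}$$

The main difficulty is the upper bound. It must produce exactly $m$ clusters on every graph, while exceeding the Gaussian lower bound by a factor of only $1+O(1/\ln m)$. We also show that the doubly non-negative strengthening still has a gap of at least $\gamma(m)/2-O(1)$.

Several tools come from earlier work. Isotropy, localization by angular distance and the merging of small cells follow [Lee *et al.*, 2014]. Assignment to the largest Gaussian projection is used in [Louis *et al.*, 2012], and Gaussian thresholding for Rayleigh quotients in [Raghavendra *et al.*, 2010]. We also use region growing [Leighton and Rao, 1999] and random hyperplanes [Goemans and Williamson, 1995]. The one-dimensional Airy correction is classical in the study of Hermite zeros [Szegő, 1975].

### 1.2 Notation

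The Stiefel manifold defined by (1b) is $\mathcal S_{n,m}$. The letter $C$ denotes absolute constants that may change between occurrences, and $x_+=\max\{x,0\}$. The variable $g$ is standard Gaussian, and $Q(t)=\mathbb P(g>t)$. The spaces $L^2$ and $H^1$ refer to standard Gaussian measure. The component of $f$ of Hermite degree $k$ is $f^{=k}$, so that $\mathbb E\|\nabla f\|^2=\sum_kk\|f^{=k}\|^2$. Throughout, $n\ge m\ge3$.

## 2 Problem Formulation

A graph has vertex set $\mathcal V=\{1,\dots,n\}$, symmetric edge weights $w_{uv}\ge0$ forming a matrix $\boldsymbol W$, and vertex weights $\sigma_v>0$ forming a diagonal matrix $\boldsymbol\Sigma$. Its Laplacian is

$$\boldsymbol L=\boldsymbol\Sigma^{-1/2}\big(\operatorname{diag}(\boldsymbol W\boldsymbol1)-\boldsymbol W\big)\boldsymbol\Sigma^{-1/2}.$$

This covers the normalized and the unnormalized case. For a scalar or vector function $f$ on $\mathcal V$, define its energy and norm by

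$$\mathcal E(f)\triangleq\sum_{u<v}w_{uv}\|f(u)-f(v)\|^2,\qquad\|f\|_\sigma^2\triangleq\sum_v\sigma_v\|f(v)\|^2.$$

A *family* is a collection of non-zero, non-negative scalar functions with disjoint supports. Its *cost* is the sum of $\mathcal E(f)/\|f\|_\sigma^2$ over its members. Through the columns $\boldsymbol\Sigma^{1/2}f/\|f\|_\sigma$, families of size $m$ correspond to feasible points, and cost corresponds to objective value. We write $\mathrm{OPT}(\boldsymbol L)$ for the optimal value of (1a)–(1c), and $\Lambda(\boldsymbol L)=\lambda_1+\dots+\lambda_m$.

### 2.1 Convex Relaxation

Every convex set $\mathcal R\supseteq\{(\boldsymbol P,\boldsymbol P\boldsymbol P^\top)\mid\boldsymbol P\in\mathcal S_{n,m}\}$ gives a relaxation

$$\inf\{\langle\boldsymbol L,\boldsymbol X\rangle\mid(\boldsymbol P,\boldsymbol X)\in\mathcal R,\ \boldsymbol P\ge0\}.\tag{3}$$

The semidefinite and quadratic relaxations of [Zohrizadeh *et al.*, 2019] have this form before penalization.

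**Proposition 1.** *The value of (3) is at most $\Lambda(\boldsymbol L)$ for every $\mathcal R$. Equality holds if $\mathcal R$ enforces $0\preceq\boldsymbol X\preceq\boldsymbol I_n$ and $\operatorname{tr}\{\boldsymbol X\}=m$.*

*Proof.* Let $\boldsymbol P$ consist of the first $m$ eigenvectors. Averaging the lifts of $\boldsymbol P$ and $-\boldsymbol P$ gives $(\boldsymbol0,\boldsymbol P\boldsymbol P^\top)\in\mathcal R$. Under the additional constraints, $\langle\boldsymbol L,\boldsymbol X\rangle$ is a combination of eigenvalues with coefficients in $[0,1]$ that sum to $m$, so it is at least $\Lambda(\boldsymbol L)$. □

A natural way to go beyond (3) is the doubly non-negative relaxation

$$\mathrm{DNN}(\boldsymbol L)\triangleq\min\{\langle\boldsymbol L,\boldsymbol X\rangle\mid0\preceq\boldsymbol X\preceq\boldsymbol I_n,\ \operatorname{tr}\{\boldsymbol X\}=m,\ \boldsymbol X\ge0\}.$$

**Remark 1.** The two recovery theorems of [Zohrizadeh *et al.*, 2019] do not apply to (1a)–(1c). Their hypotheses imply $s(\check{\boldsymbol P})>d_{\mathcal F}(\check{\boldsymbol P})$, where $d_{\mathcal F}$ is the distance to the feasible set and $s$ maximizes $\min_{v,i}D_{vi}$ subject to $\check{\boldsymbol P}^\top\boldsymbol D=\boldsymbol0$ and $\|\boldsymbol D\|_{\mathrm F}\le1$. For any feasible $\boldsymbol P$ and a maximizing $\boldsymbol D$, however, the first columns satisfy

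$$s\le\boldsymbol p^\top\boldsymbol d=(\boldsymbol p-\check{\boldsymbol p})^\top\boldsymbol d\le\|\boldsymbol P-\check{\boldsymbol P}\|_{\mathrm F}.$$

## 3 Recovery of Feasible Points

**Definition 1.** *Let $\Gamma_m$ be the least number such that $\mathrm{OPT}(\boldsymbol L)\le\Gamma_m\Lambda(\boldsymbol L)$ for all graphs with at least $m$ vertices.*

By Proposition 1, $\Gamma_m$ is the worst-case gap of the best relaxation of the form (3). Since $\Lambda(\boldsymbol L)$ is the minimum of (1a) over $\mathcal S_{n,m}$, it is also the best factor that any recovery procedure can guarantee from an arbitrary initial point. The first theorem limits both.

**Theorem 1.** *For every $m\ge3$, there is a connected weighted graph, with all vertex weights and weighted degrees (including loops) equal to one, such that*

$$\frac{\mathrm{OPT}(\boldsymbol L)}{\Lambda(\boldsymbol L)}\ge\gamma(m)-C,\qquad\frac{\mathrm{OPT}(\boldsymbol L)}{\mathrm{DNN}(\boldsymbol L)}\ge\frac{\gamma(m)}2-C.$$

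*Proof.* See Section 4. □

The next theorem shows that no graph or initial point is worse by more than a constant.

**Theorem 2.** *For every graph, every $m\ge3$ and every $\check{\boldsymbol P}\in\mathcal S_{n,m}$, there is a feasible point $\boldsymbol P$ of (1a)–(1c) with*

$$\langle\boldsymbol L,\boldsymbol P\boldsymbol P^\top\rangle\le(\gamma(m)+C)\,\langle\boldsymbol L,\check{\boldsymbol P}\check{\boldsymbol P}^\top\rangle.$$

*Together with Theorem 1, this gives $|\Gamma_m-\gamma(m)|\le C$.*

*Proof.* See Section 4. □

The result can also be stated without a graph. Let $\boldsymbol p_v$ denote row $v$ of $\boldsymbol P$.

**Corollary 1.** *For every $\check{\boldsymbol P}\in\mathcal S_{n,m}$, there is a random non-negative $\boldsymbol P\in\mathcal S_{n,m}$ such that*

$$\mathbb E\|\boldsymbol p_u-\boldsymbol p_v\|^2\le(\gamma(m)+C)\|\check{\boldsymbol p}_u-\check{\boldsymbol p}_v\|^2\qquad\text{for all }u,v.$$

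*No factor below $\gamma(m)-C$ works for all $n$ and $\check{\boldsymbol P}$.*

*Proof.* The achievable arrays of expected squared distances form a compact convex set. If none met the bound, separation would give non-negative edge weights contradicting Theorem 2 with $\sigma\equiv1$. The last claim follows from Theorem 1. □

**Remark 2.** The proof of Theorem 2 is constructive. It uses polynomially many real operations, function evaluations, Gaussian samples and eigendecompositions, and it succeeds with probability $\Omega(1/\ln m)$. Its constant $C$ is very large, so the theorem is informative about the growth in $m$ and not about small instances.

## 4 Proofs

We first establish six lemmas and then prove the theorems. The first lemma is the source of all three terms in (2).

**Lemma 1.** *Let $\kappa(t)\triangleq t^2/4+a(t^2/4)^{1/3}$ for $t>0$.*

*(a) If $Q(t)=1/x$ and $x\ge3$, then $|\kappa(t)-\gamma(x)|\le C$.*

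*(b) If $\phi\in H^1$ vanishes on $(-\infty,t]$, then $\mathbb E\phi'(g)^2\ge(\kappa(t)-\tfrac12)\,\mathbb E\phi(g)^2$.*

*(c) For all sufficiently large $t$, there is a Lipschitz function $\phi\ge0$, supported in $[t,t+t^{-1/4}]$, such that*

$$\mathbb E\phi(g)^2=1,\qquad\mathbb E\phi'(g)^2\le\kappa(t),\qquad\sup\phi^2\le Ce^{t^{3/4}}/Q(t),\tag{4a}$$
$$\mathbb E\big[(\phi'(g)^2+t^2\phi(g)^2)\,Q(g-1/t)\big]\le C\,Q(t).\tag{4b}$$

*Proof.* Mills' estimate $Q(t)\asymp e^{-t^2/2}/t$ gives $t^2/4=\frac12\ln x-\frac14\ln\ln x+O(1)$, which proves (a).

For compactly supported $\phi$ vanishing on $(-\infty,t]$, write $\phi(t+r)=(2\pi)^{1/4}e^{(t+r)^2/4}u(r)$ and $\beta=(t/2)^{1/3}$. Then $\mathbb E\phi(g)^2=\int_0^\infty u^2$, and integration by parts gives

$$\mathbb E\phi'(g)^2=\int_0^\infty\Big[u'^2+\Big(\frac{t^2}4+\beta^3r+\frac{r^2}4-\frac12\Big)u^2\Big]dr.\tag{5}$$

The lowest Dirichlet eigenvalue of $-u''+ru$ on $(0,\infty)$ is $a$, with positive eigenfunction $\mathrm{Ai}(r-a)$. By scaling, $\int(u'^2+\beta^3ru^2)\ge a\beta^2\int u^2$. This proves (b) for compact support, and the general case follows by truncation.

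For (c), put $R=\beta t^{-1/4}\asymp t^{1/12}$. Let $A(r)$ be the positive multiple of $\mathrm{Ai}(r-a)\min\{1,(R-r)_+\}$ with $\int_0^\infty A^2=1$. Since $\mathrm{Ai}$ and $\mathrm{Ai}'$ decay faster than exponentially, $\int(A'^2+rA^2)=a+O(e^{-R})$. With $u(r)=\beta^{1/2}A(\beta r)$, the right side of (5) is $\kappa(t)-\frac12+o(1)$.

Both $A$ and $A'$ are uniformly bounded, and $A(0)=0$. Hence $u^2\le Ct$, $u'^2\le Ct$ and $u^2\le Ctr^2$. The first bound and Mills' estimate complete (4a). Mills' estimate also gives $Q(t+r-1/t)\le Ce^{-tr}Q(t)$ for $r\ge0$. The left side of (4b) is therefore at most

$$CQ(t)\int_0^\infty t(1+t^2r^2)e^{-tr}dr=3CQ(t).\qquad\square$$

For the remaining lemmas, fix a graph and $\check{\boldsymbol P}\in\mathcal S_{n,m}$. Write

$$F(v)\triangleq\sigma_v^{-1/2}\check{\boldsymbol p}_v=\rho_v\boldsymbol x_v,$$

where $\rho_v\ge0$ and $\boldsymbol x_v$ is a unit vector, chosen arbitrarily if $\rho_v=0$. The objective value of $\check{\boldsymbol P}$ is $J\triangleq\mathcal E(F)$. Define

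$$\nu_v\triangleq\sigma_v\rho_v^2,\qquad c_{uv}\triangleq\boldsymbol x_u^\top\boldsymbol x_v,\qquad d(u,v)\triangleq\min_\pm\|\boldsymbol x_u\pm\boldsymbol x_v\|.$$

We call $\nu$ the *mass*. The function $d$ is a pseudometric with $|c_{uv}|=1-d(u,v)^2/2$, and $\mathcal N(v,R)$ denotes its closed ball. Orthonormality gives

$$\nu(\mathcal V)=m,\qquad\sum_u\nu_uc_{uv}^2=1\quad\text{for every }v.\tag{6}$$

Set $\Delta_{uv}\triangleq\|F(u)-F(v)\|^2=(\rho_u-\rho_v)^2+2\rho_u\rho_v(1-c_{uv})$. If $\eta:\mathcal V\to[0,1]$ satisfies $|\eta_u-\eta_v|\le K\,d(u,v)$ for a pair $u,v$, then

$$\|\eta_uF(u)-\eta_vF(v)\|\le\sqrt{\Delta_{uv}}+\min\{\rho_u,\rho_v\}|\eta_u-\eta_v|\le(1+K)\sqrt{\Delta_{uv}}.\tag{7}$$

The next lemma transfers Gaussian test functions to the graph.

**Lemma 2.** *Let $H$ be a scalar or vector Lipschitz function on $\mathbb R^N$, let $\boldsymbol G$ be an $N\times m$ standard Gaussian matrix, and let $\eta:\mathcal V\to[0,1]$. Then $f(v)=\eta_v\rho_vH(\boldsymbol G\boldsymbol x_v)$ satisfies*

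$$\mathbb E\,\mathcal E(f)\le\mathbb E\|H\|^2\,\mathcal E(\eta F)+\mathbb E\|\nabla H\|_{\mathrm F}^2\sum_{u<v}w_{uv}\eta_u\eta_v\Delta_{uv}.$$

*Proof.* The Hermite expansion gives

$$\mathbb E\|f(u)-f(v)\|^2=(\eta_u\rho_u-\eta_v\rho_v)^2\,\mathbb E\|H\|^2+2\eta_u\eta_v\rho_u\rho_v\sum_k(1-c_{uv}^k)\|H^{=k}\|^2.$$

Apply the reverse triangle inequality to the first term. For the second, use $1-c^k\le k(1-c)$ on $[-1,1]$ and $2\rho_u\rho_v(1-c_{uv})\le\Delta_{uv}$. □

We now fix parameters. Let $M_0\ge100$ be an absolute constant, large enough for the proof of Lemma 6, and let $\alpha=M_0^{-1/2}$. A sufficiently large absolute constant $m_0\ge M_0$ is chosen afterwards. The constants $C$ in Lemmas 3–6 may depend on $M_0$ but not on $m_0$. Put

$$\bar m=\max\{m,m_0\},\qquad\delta=(\ln\bar m)^{-0.45},\qquad\varepsilon=\exp\big(-(\ln\bar m)^{0.4}\big).$$

A vertex $v$ is *light* if $\nu(\mathcal N(v,0.05))\le0.6$, and *heavy* otherwise. The next lemma separates the mass into heavy balls, light pieces of bounded mass, and a diffuse remainder.

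**Lemma 3.** *There are sets $\mathcal A_1,\dots,\mathcal A_h,\mathcal B_1,\dots,\mathcal B_r,\mathcal U$, pairwise at distance at least $\delta$, such that:*

*(a) $0.6\le\nu(\mathcal A_i)\le1.1$ for every $i$.*

*(b) Every $\mathcal B_i$ consists of light vertices and has mass at most $4/\alpha^2$.*

*(c) $\nu\{u\in\mathcal U:|c_{uv}|\ge\alpha\}<\varepsilon$ for every vertex $v$.*

*(d) The numbers $T=\sum_i(\nu(\mathcal A_i)-1)_+$, $B=\sum_i\nu(\mathcal B_i)$ and $M=\nu(\mathcal U)$ satisfy*

$$2T+1.1B+M\ge(1-1/\ln\bar m)(m-h).\tag{8}$$

*Proof.* Choose a maximal collection of heavy vertices $z_1,\dots,z_h$ whose balls of radius $0.05$ are disjoint. Every heavy vertex is within distance $0.1$ of some $z_i$. By (6), a ball of radius $R\le1$ has mass at most $(1-R^2/2)^{-2}$. This is below $1.2$ for $R=0.4$, so the $z_i$ are more than $0.35$ apart.

Let $S=\lfloor0.05/\delta\rfloor$ and $j=m-h$. For $0\le s\le S$, let $\mathcal O_s$ consist of the vertices at distance greater than $0.1+s\delta$ from every $z_i$. Put $n_s=j-\nu(\mathcal O_s)$. If $j>0$, some $s<S$ satisfies

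$$n_{s+1}\le2(n_s)_++j/\ln\bar m.$$

Otherwise $n_S>2^{S-1}j/\ln\bar m>j$, which is impossible. Fix such an $s$, or take $s=0$ if $j\le0$.

Set $\mathcal A_i=\mathcal N(z_i,0.1+s\delta)$. The radius is at most $0.15$, so (a) holds. These balls are at distance at least $\delta$ from each other and from $\mathcal O_{s+1}$. Since $\sum_i(\nu(\mathcal A_i)-1)=n_s$, we have $T\ge(n_s)_+$. Therefore

$$2T+\nu(\mathcal O_{s+1})\ge(1-1/\ln\bar m)\,j,\tag{9}$$

which also holds trivially when $j\le0$.

Start with $\mathcal U=\mathcal O_{s+1}$, whose vertices are all light. While (c) fails at some vertex $z$, consider the sets

$$\mathcal U_l=\{u\in\mathcal U:|c_{uz}|\ge\alpha-l\delta\},\qquad0\le l\le\lfloor\alpha/(2\delta)\rfloor.$$

By (6), their masses lie in $[\varepsilon,4/\alpha^2]$. For large $m_0$ we have $1.1^{\lfloor\alpha/(2\delta)\rfloor}\varepsilon>4/\alpha^2$, so two consecutive sets satisfy $\nu(\mathcal U_{l+1})\le1.1\,\nu(\mathcal U_l)$. Record $\mathcal U_l$ as a new $\mathcal B_i$ and delete $\mathcal U_{l+1}$ from $\mathcal U$.

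The map $u\mapsto|c_{uz}|$ is 1-Lipschitz for $d$, so the new piece is at distance at least $\delta$ from what remains. The process ends with (b), (c) and $\nu(\mathcal O_{s+1})\le1.1B+M$. Now (9) gives (8). □

We attach cutoff functions to this decomposition. For each $\mathcal X$ among the $\mathcal A_i$ and $\mathcal B_i$, let

$$\eta^{\mathcal X}_v=\big(1-3d(v,\mathcal X)/\delta\big)_+.$$

For the remainder, let $\omega_v=\min\{1,2d(v,\mathcal U)/\delta\}$ and $\eta^{\mathcal U}=1-\omega^2$, with $\omega\equiv1$ if $\mathcal U$ is empty. Each cutoff equals one on its own set. Their supports are disjoint, and $\omega=1$ on the support of every $\eta^{\mathcal X}$. Define

$$\omega_{uv}=\max\{\omega_u,\omega_v\},\qquad J'=\sum_{u<v}w_{uv}\omega_{uv}^2\Delta_{uv}\le J.$$

An edge meets at most two of the supports of the $\eta^{\mathcal X}$, and $\omega_{uv}=1$ if it meets any. Also,

$$|\eta^{\mathcal U}_u-\eta^{\mathcal U}_v|\le4\omega_{uv}d(u,v)/\delta,\qquad\eta^{\mathcal U}_u\eta^{\mathcal U}_v\le1-\omega_{uv}^2.$$

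Together with (7), these facts give

$$\sum_{\mathcal X}\mathcal E(\eta^{\mathcal X}F)\le32\delta^{-2}J',\qquad\sum_{\mathcal X}\sum_{u<v}w_{uv}\eta^{\mathcal X}_u\eta^{\mathcal X}_v\Delta_{uv}\le J',\tag{10a}$$
$$\mathcal E(\eta^{\mathcal U}F)\le2J+32\delta^{-2}J',\qquad\sum_{u<v}w_{uv}\eta^{\mathcal U}_u\eta^{\mathcal U}_v\Delta_{uv}\le J-J'.\tag{10b}$$

The saving $-J'$ in (10b) will pay for all terms of order $\delta^{-2}J'$. The next three lemmas build a family on each part of the decomposition.

**Lemma 4.** *The supports of the $\eta^{\mathcal A_i}$ carry a family of size greater than $h+3T-0.1$ and cost at most $C\delta^{-2}J'$.*

*Proof.* Put $J_i=\mathcal E(\eta^{\mathcal A_i}F)$, $J_{\mathcal A}=\sum_iJ_i$ and $T_i=(\nu(\mathcal A_i)-1)_+\le0.1$. The $h$ functions $\eta^{\mathcal A_i}\rho$ have total cost at most $J_{\mathcal A}/0.6$. By (10a), this suffices if $T<1/30$. Assume $T\ge1/30$.

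Fix $i$ with $T_i>0$ and write $\eta=\eta^{\mathcal A_i}$. Its support has at least two vertices, since $\nu_v\le1$ by (6). Let $\varphi_1\ge0$ and $\varphi_2$ be the first two $\sigma$-orthonormal eigenfunctions of $\mathcal E$ on functions vanishing outside this support. Let $\xi$ be the second eigenvalue.

The coordinates of $F$ are $\sigma$-orthonormal, so Bessel's inequality gives $\|\sum_v\sigma_v\varphi_1(v)\eta_vF(v)\|\le1$. Expanding the coordinates of $\eta F$ in eigenfunctions yields

$$J_i\ge\xi\big(\|\eta F\|_\sigma^2-1\big)\ge\xi T_i.$$

If $\varphi_2$ changes sign, testing its eigenvalue equation against its positive and negative parts shows that each has Rayleigh quotient at most $\xi$. Otherwise, $\varphi_1$ and $|\varphi_2|$ have disjoint supports. In both cases, $\eta\rho$ can be replaced by two functions of total cost at most $2J_i/T_i$.

By Markov's inequality, the indices with $T_i>0$ and $J_i/T_i\le2J_{\mathcal A}/T$ account for at least half of $T$. There are therefore at least $\lceil5T\rceil$ of them. Make the replacement for $\lceil3T\rceil\le33T$ such indices. This adds at most $132J_{\mathcal A}$ to the cost. □

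**Lemma 5.** *The supports of the $\eta^{\mathcal B_i}$ carry a family of size greater than $1.2B-0.1$ and cost at most $C\delta^{-2}J'$.*

*Proof.* Assume $B>0$, since otherwise the empty family suffices. Fix a constant $N$ with $4\alpha^{-2}(1-0.05/\pi)^N\le0.0005$. For $\boldsymbol e\in\{\pm1\}^N$ and $\boldsymbol G$ as in Lemma 2, define

$$H_{\boldsymbol e}(\boldsymbol y)=\min\big\{1,\,200N\min_j(e_jy_j)_+\big\},\qquad f_{i,\boldsymbol e}(v)=\eta^{\mathcal B_i}_v\rho_vH_{\boldsymbol e}(\boldsymbol G\boldsymbol x_v).$$

The $f_{i,\boldsymbol e}$ have disjoint supports. The vector function $H=(H_{\boldsymbol e})_{\boldsymbol e}$ satisfies $\|H\|\le1$ and, almost everywhere, $\|\nabla H\|_{\mathrm F}\le200N$. By Lemma 2 and (10a), the expected total energy is at most $C\delta^{-2}J'$.

Call $v\in\mathcal B_i$ *good* if both of the following hold:

- Every entry of $\boldsymbol G\boldsymbol x_v$ has magnitude at least $1/(200N)$.
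- The vertices of $\mathcal B_i$ sharing the sign pattern of $\boldsymbol G\boldsymbol x_v$ have mass at most $0.7$.

The first condition fails with probability at most $0.005$. A vertex outside $\mathcal N(v,0.05)$ shares the pattern with probability at most $(1-0.05/\pi)^N$. Since $v$ is light, the second condition fails with probability at most $0.0005/0.1=0.005$.

By Markov's inequality, with probability at least $0.4$ the good vertices have mass at least $0.9B$ and the total energy is at most twice its expectation. Fix such an outcome.

Give $f_{i,\boldsymbol e}$ a weight equal to the mass of the good vertices of $\mathcal B_i$ with pattern $\boldsymbol e$. This weight is at most $\min\{0.7,\|f_{i,\boldsymbol e}\|_\sigma^2\}$. Let each function of weight at least $0.05$ form its own group. Merge the others greedily into groups of weight in $[0.05,0.1)$, leaving weight below $0.05$ unused. The number of groups is at least

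$$(0.9B-0.05)/0.7>1.2B-0.1.$$

Replace each group by its sum. By disjointness, the sum is the pointwise Euclidean norm of the group, so its energy is at most the sum of the members' energies. Its squared norm is at least $0.05$. The cost is thus at most $20$ times the total energy. □

The remainder determines the leading terms. Here the relative loss must be $O(1/\ln\bar m)$ when $M$ is comparable to $\bar m$.

**Lemma 6.** *The support of $\eta^{\mathcal U}$ carries a family of size greater than $(1+2/\ln\bar m)M-0.1$ and cost at most*

$$C\,\mathcal E(\eta^{\mathcal U}F)+(\gamma(\bar m)+C)(J-J').$$

*Proof.* If $M\le0.05$, use the empty family. Otherwise, set

$$\bar M=\max\{M,M_0\}\le\bar m,\qquad\ell=\ln\bar M,\qquad\theta=1/\ell,$$
$$k=\lceil(1+2\theta)M\rceil,\qquad N=\lceil(1+\theta)k\rceil.$$

It suffices to construct $k$ functions. Let $Q(t)=1/\bar M$, and take $\phi$ from Lemma 1(c). For large $M_0$,

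$$N\le(1+4\theta)M+3\le2\bar M,\qquad1.9\ell\le(t-1/t)^2\le t^2\le2\ell.$$

For $i=1,\dots,N$ and $\boldsymbol G$ as in Lemma 2, define

$$H_i(\boldsymbol y)=\phi(y_i)\min\Big\{1,\ t\big(y_i-\max_{j\ne i}y_j\big)_+\Big\},\qquad f_i(v)=\eta^{\mathcal U}_v\rho_vH_i(\boldsymbol G\boldsymbol x_v).$$

The $f_i$ have disjoint supports.

*Energy.* Fix $i$. Say that $\boldsymbol y$ has a *conflict* if $y_j\ge y_i-1/t$ for some $j\ne i$. Given $y_i$, a conflict has probability at most $NQ(y_i-1/t)$. Without a conflict, $\|\nabla H_i\|^2=\phi'(y_i)^2$. With one, $\|\nabla H_i\|^2\le4(\phi'(y_i)^2+t^2\phi(y_i)^2)$ almost everywhere. Since $NQ(t)\le2$, Lemma 1 gives

$$\mathbb EH_i^2\le1,\qquad\mathbb E\|\nabla H_i\|^2\le\gamma(\bar M)+C.$$

By Lemma 2 and (10b),

$$\mathbb E\,\mathcal E(f_i)\le\mathcal E(\eta^{\mathcal U}F)+(\gamma(\bar M)+C)(J-J').\tag{11}$$

*Norms.* For $v\in\mathcal U$, let $Y_v=\phi((\boldsymbol G\boldsymbol x_v)_i)^2$ if $\boldsymbol G\boldsymbol x_v$ has no conflict, and $Y_v=0$ otherwise. Then $\|f_i\|_\sigma^2\ge Z\triangleq\sum_{v\in\mathcal U}\nu_vY_v$. Every $Y_v$ has mean $\zeta\triangleq\mathbb E\psi(g)$, where

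$$\psi(s)=\phi(s)^2\big(1-Q(s-1/t)\big)^{N-1}.$$

By (4b), $1-C_1\theta\le\zeta\le1$, with $C_1$ independent of $M_0$.

To bound the variance of $Z$, first consider a pair with $c=c_{uv}$ and $|c|<\alpha\le0.1$. Condition on row $i$ of $\boldsymbol G$, and suppose its projections $s,s'$ onto $\boldsymbol x_u,\boldsymbol x_v$ lie in the support of $\phi$. Any other row causes a conflict at $u$ with probability $q=Q(s-1/t)$, and at $v$ with probability $q'=Q(s'-1/t)$. By considering the sum of its two projections, it causes both with probability

$$q''\le\exp\big(-(t-1/t)^2/(1+c)\big)\le\bar M^{-1.7}.$$

The conditional probability of no conflict at either vertex is therefore

$$(1-q-q'+q'')^{N-1}\le(1-q)^{N-1}(1-q')^{N-1}+2\bar M^{-0.7}.\tag{12}$$

Here we used $x^p\le y^p+p(x-y)_+$ for $x,y\in[0,1]$ and $p\ge1$.

For such $s,s'$, the ratio of their joint density to the product of the marginal densities is

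$$\frac1{\sqrt{1-c^2}}\exp\Big(\frac{2css'-c^2(s^2+s'^2)}{2(1-c^2)}\Big)\le\frac{e^{css'/(1+c)}}{\sqrt{1-c^2}}\le e^{3\ell|c|}.\tag{13}$$

Combining (12) and (13) gives $\mathbb EY_uY_v\le e^{3\ell|c|}(\zeta^2+2\bar M^{-0.7})$. Hence

$$\operatorname{Cov}(Y_u,Y_v)\le3\ell|c|\bar M^{0.3}+2\bar M^{-0.4}.$$

By (6), Cauchy–Schwarz and the choice $\alpha=M_0^{-1/2}$,

$$\sum_{u\in\mathcal U:\,|c_{uv}|<\alpha}\nu_u|c_{uv}|\le\min\{\alpha M,\sqrt M\}=M\bar M^{-1/2}.$$

For pairs with $|c_{uv}|\ge\alpha$, use $\operatorname{Cov}(Y_u,Y_v)\le\sup\phi^2$, together with (4a) and Lemma 3(c). Altogether,

$$\frac{\operatorname{Var}Z}{M^2}\le3\ell\bar M^{-0.2}+2\bar M^{-0.4}+C\varepsilon\frac{\bar M}Me^{t^{3/4}}.\tag{14}$$

For large $M_0$, the first two terms total at most $\theta^4/2$. In the third, $\bar M/M\le20M_0$ and $t^{3/4}\le(2\ln\bar m)^{3/8}$. Since $3/8<0.4$, this term is at most $(\ln\bar m)^{-4}/2\le\theta^4/2$ for large $m_0$. Chebyshev's inequality now shows that, with probability at least $1-\theta^2$,

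$$\|f_i\|_\sigma^2\ge\big(1-(C_1+1)\theta\big)M.\tag{15}$$

We take $M_0$ large enough that $(C_1+1)\theta\le1/2$ and $\theta\le1/12$.

*Selection.* More than $N-k$ indices violate (15) with probability at most $N\theta^2/(N-k)\le2\theta$. The total energy exceeds $1+4\theta$ times its expectation with probability at most $1/(1+4\theta)\le1-3\theta$. With probability at least $\theta$, neither event occurs. We then have $k$ functions whose cost is at most the right side of (11) multiplied by

$$\frac{(1+4\theta)N}{(1-(C_1+1)\theta)M}.$$

If $M\ge M_0$, this factor is at most $1+C\theta$, and the claim follows from $\theta\gamma(\bar M)\le C$ and $\gamma(\bar M)\le\gamma(\bar m)$. If $M<M_0$, both the factor and $\gamma(\bar M)$ are bounded by constants. □

**Proof of Theorem 1.** We use the Gaussian rearrangement inequality [Ehrhard, 1984; Carlen and Kerce, 2001]. It states that if $f\in H^1$ on $\mathbb R^m$, and $\phi$ is the non-decreasing function for which $\phi(g)$ has the distribution of $f$, then $\phi\in H^1$ and $\mathbb E\phi'(g)^2\le\mathbb E\|\nabla f\|^2$.

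Call $f_1,\dots,f_m\in L^2$ *admissible* if they are non-negative, have unit norm, and have pairwise products equal to zero almost everywhere. Suppose they also lie in $H^1$, and put $p_i=\mathbb P(f_i>0)$, so that $\sum_ip_i\le1$.

The derivative of $\gamma$ with respect to $\ln x$ lies in $(0,2)$. Hence $\gamma(x)\ge\gamma(m)-2m/x$ for all $x\ge3$. If $p_i\le1/3$, rearrangement and Lemma 1(a,b) give

$$\mathbb E\|\nabla f_i\|^2\ge\gamma(1/p_i)-C\ge\gamma(m)-2mp_i-C.$$

The final bound also holds if $p_i>1/3$, because then $\gamma(m)-2mp_i\le\gamma(3)$. Summing gives an absolute constant $C_2$ such that

$$\sum_i\mathbb E\|\nabla f_i\|^2\ge m(\gamma(m)-C_2).\tag{16}$$

Let $\mathsf T_\tau$ be the Ornstein–Uhlenbeck operator, which multiplies $f^{=k}$ by $e^{-k\tau}$. Put $\mathcal D_\tau(f)=\tau^{-1}\langle f,f-\mathsf T_\tau f\rangle$. We claim that for some $\tau>0$, every admissible tuple satisfies

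$$\sum_i\mathcal D_\tau(f_i)\ge m(\gamma(m)-C_2-1).\tag{17}$$

Otherwise, take violating tuples along a sequence $\tau\to0$. Their Hermite tails obey $\sum_{j\ge k}\|f_i^{=j}\|^2\le(\tau+1/k)\mathcal D_\tau(f_i)$, and the $\mathcal D_\tau(f_i)$ are bounded. A subsequence therefore converges in $L^2$ to an admissible tuple. By Fatou's lemma for the Hermite sums, the limit lies in $H^1$ and violates (16). This proves the claim.

Fix this $\tau$. Divide each coordinate axis into $2^l$ intervals of equal Gaussian measure, obtaining $n=2^{lm}$ boxes. Let $b_v$ be $\sqrt n$ times the indicator of box $v$, and define

$$w_{uv}=\langle b_u,\mathsf T_\tau b_v\rangle,\qquad\sigma_v=1.$$

The weights are positive and symmetric, with row sums equal to one. Thus $\boldsymbol L=\boldsymbol I_n-\boldsymbol W$ and $\boldsymbol p^\top\boldsymbol L\boldsymbol p=\tau\mathcal D_\tau(\sum_vp_vb_v)$. By (17),

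$$\mathrm{OPT}(\boldsymbol L)\ge\tau m(\gamma(m)-C_2-1).\tag{18}$$

As $l\to\infty$, the projections onto the span of the $b_v$ converge strongly to the identity. The projected coordinate functions are mutually orthogonal, since they are independent and centered. Hence $\limsup_l\Lambda(\boldsymbol L)\le m(1-e^{-\tau})<m\tau$. Connectivity gives $\Lambda(\boldsymbol L)>0$, so the first assertion holds for large $l$.

For the second, let $\mathsf K$ be the finite-rank operator on $L^2$ with non-negative kernel $(\boldsymbol y^\top\boldsymbol y')^2/(m+2)$. It equals $\Psi\Psi^*$, where $\Psi$ maps a symmetric matrix $\boldsymbol A$ to the function $\boldsymbol y^\top\boldsymbol A\boldsymbol y/\sqrt{m+2}$. Since

$$\mathbb E(\boldsymbol y^\top\boldsymbol A\boldsymbol y)^2=2\|\boldsymbol A\|_{\mathrm F}^2+\operatorname{tr}\{\boldsymbol A\}^2\le(m+2)\|\boldsymbol A\|_{\mathrm F}^2,$$

the spectrum of $\mathsf K$ lies in $[0,1]$. Its trace is $\mathbb E\|\boldsymbol y\|^4/(m+2)=m$, and its range has Hermite degree at most two.

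The matrix $X_{uv}=\langle b_u,\mathsf Kb_v\rangle$ therefore satisfies $\boldsymbol X\ge0$ and $0\preceq\boldsymbol X\preceq\boldsymbol I_n$. Moreover, $\operatorname{tr}\{\boldsymbol X\}\uparrow m$ and $\limsup_l\langle\boldsymbol L,\boldsymbol X\rangle\le m(1-e^{-2\tau})$. Mix $\boldsymbol X$ with $\boldsymbol I_n$, giving the latter weight $\vartheta=(m-\operatorname{tr}\{\boldsymbol X\})/(n-\operatorname{tr}\{\boldsymbol X\})$. This makes the trace equal to $m$ and raises the objective by at most $\vartheta n\to0$. Thus $0<\Lambda(\boldsymbol L)\le\mathrm{DNN}(\boldsymbol L)<2m\tau$ for large $l$, and (18) finishes the proof. □

**Proof of Theorem 2.** The families of Lemmas 4–6 have disjoint supports, so their union is a family. If $h\ge m$, it has at least $m$ members by Lemma 4. Otherwise, for large $m_0$, (8) shows that its size exceeds

$$h+\Big(1+\frac2{\ln\bar m}\Big)(2T+1.1B+M)-0.3\ \ge\ m-0.3.$$

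Since the size is an integer, it is again at least $m$. Keep any $m$ members. By Lemmas 4–6 and (10b), their cost is at most

$$CJ+C\delta^{-2}J'+\gamma(\bar m)(J-J').$$

The constant here does not depend on $m_0$. We may therefore choose $m_0$ so that $C\delta^{-2}=C(\ln\bar m)^{0.9}\le\gamma(\bar m)$. The cost is then at most $(\gamma(\bar m)+C)J$. Finally, $\gamma(\bar m)\le\gamma(m)+\gamma(m_0)$, and $m_0$ is absolute. □

## 5 Conclusions

For graph clustering with non-negative orthonormal columns, every convexification of orthogonality that is separate from the sign constraints has worst-case gap at least $\gamma(m)-O(1)$. The same bound limits any method that recovers feasibility from an arbitrary point of the Stiefel manifold. Both limits are attained up to an additive constant. For the doubly non-negative relaxation, the results place the worst-case gap between $\gamma(m)/2-O(1)$ and $\gamma(m)+O(1)$, and we leave its leading constant open.

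## References

[Carlen and Kerce, 2001] E. A. Carlen and C. Kerce. On the cases of equality in Bobkov's inequality and Gaussian rearrangement. *Calc. Var. Partial Differential Equations*, 13, 2001.

[Ehrhard, 1984] A. Ehrhard. Inégalités isopérimétriques et intégrales de Dirichlet gaussiennes. *Ann. Sci. École Norm. Sup.*, 17(2), 1984.

[Goemans and Williamson, 1995] M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, 42(6), 1995.

[Han *et al.*, 2017] J. Han, K. Xiong, and F. Nie. Orthogonal and nonnegative graph reconstruction for large scale clustering. In *IJCAI*, 2017.

[Lee *et al.*, 2014] J. R. Lee, S. Oveis Gharan, and L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. *J. ACM*, 61(6), 2014.

[Leighton and Rao, 1999] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM*, 46(6), 1999.

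[Li, 2026] Y. Li. A sharp higher-order Cheeger inequality. arXiv:2609.35369, 2026.

[Louis *et al.*, 2012] A. Louis, P. Raghavendra, P. Tetali, and S. Vempala. Many sparse cuts via higher eigenvalues. In *STOC*, 2012.

[Miclo, 2008] L. Miclo. On eigenfunctions of Markov processes on trees. *Probab. Theory Related Fields*, 142, 2008.

[Osting *et al.*, 2014] B. Osting, C. D. White, and É. Oudet. Minimal Dirichlet energy partitions for graphs. *SIAM J. Sci. Comput.*, 36(4), 2014.

[Raghavendra *et al.*, 2010] P. Raghavendra, D. Steurer, and P. Tetali. Approximations for the isoperimetric and spectral profile of graphs and related parameters. In *STOC*, 2010.

[Szegő, 1975] G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, 4th edition, 1975.

[Zohrizadeh *et al.*, 2019] F. Zohrizadeh, M. Kheirandishfard, F. Kamangar, and R. Madani. Non-smooth optimization over Stiefel manifolds with applications to dimensionality reduction and graph clustering. In *IJCAI*, 2019.
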